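\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{The cost of an unknown transformation\\ for an Ornstein-Uhlenbeck process\\ observed on a fixed time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an Ornstein-Uhlenbeck process that is seen, through an unknown increasing
transformation, at $n+1$ equidistant points of a fixed time interval. We show that, in the
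worst case over the transformation, the least mean square error for a smooth shift-invariant
functional of the hidden path is $(\Gamma+o(1))n^{-1}\ln n$. The constant $\Gamma$ is expressed
through Brownian meanders, and a rank statistic attains it. In particular, the ranks of a
standard Gaussian random walk determine its $n$th position with mean square error
asymptotic to $\frac14\ln n$. We deduce the first two terms of the Fisher information on the
drift coefficient contained in the ranks, and of the least worst-case Bayes risk of an
arbitrary estimator of that coefficient, for compactly supported priors. The logarithm comes
from rare paths that almost have a point of increase or decrease.
\end{abstract}

\section{Introduction}

A convenient way to combine mean reversion with a non-normal stationary law is to put
$Y_t=h(X_t)$, where $h$ is strictly increasing and $X$ is the stationary Ornstein-Uhlenbeck
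(OU) process
\begin{equation}\label{ou}
dX_t=-\alpha X_t\,dt+dW_t .
\end{equation}
A non-unit diffusion coefficient can be absorbed in $h$. The model was studied by Jensen and
Pedersen~\cite{JePe}. Borovkov and Decrouez~\cite{BoDe} showed that it can reproduce the power
tails and rank correlations of stock returns. They also gave two estimators of $\alpha$ that
need no knowledge of $h$, one based on Spearman's rho and one on exceedances of the sample
median. Both are functions of the ranks.

The present paper asks how far such estimators can be improved. The asymptotic theory
in~\cite{BoDe} is for long observation periods. However, the log prices there are regarded as
stationary only in blocks of about 100 days, while $\alpha$ is about $0.035$ per day. A block
thus contains many observations but only a few relaxation times. We therefore fix the time
interval and let the sampling step tend to zero. The empirical distribution then does not
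converge to the stationary one, and it is not obvious how much the ranks say about $X$ or
$\alpha$.

For long observation periods, estimation in copula-based Markov and diffusion models was
treated in~\cite{ChFa,BuHaKr}, and efficient estimators were found in~\cite{ChWuYi}. For
i.i.d.\ samples from a Gauss copula, ranks lose no information to first order relative to the
normal model with unknown variances~\cite{KlWe,HoNiWe}. In the classical two-sample normal
problem, ranking costs of the order of $\ln\ln n$ observations~\cite{BiZw}. In all these
settings the marginal law can be estimated consistently. The closest work on a fixed interval
concerns nonparametric estimation of a diffusion coefficient~\cite{Fl,Ho}. There the accuracy
is governed by the local time, and minimax bounds are stated on the event that the local time
is bounded away from zero. We know of no earlier determination of the unrestricted risks
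considered below, whose leading terms come from the complement of that event.

Our main result is that the smallest possible worst-case mean square error for a smooth
shift-invariant functional of $X$ is $(\Gamma+o(1))n^{-1}\ln n$, with an explicit $\Gamma$. One
rank statistic attains this for every fixed $\alpha$. As a consequence, the ranks carry in the
limit as much information on $\alpha$ as the whole hidden path $X-X_0$. The shortfall is of
exact order $n^{-1}\ln n$, whereas discrete sampling alone costs $O(n^{-1})$.

The proof has two parts. First, given the ranks, the logarithms of the spacings have a
log-concave law. The Brascamp--Lieb~\cite{BrLi} and Cram\'er--Rao inequalities then bound
conditional variances from both sides, and the two bounds agree asymptotically. Such changes
of variables on an orthant are familiar in convex geometry~\cite{CoFrMa,KoMi}. Second, both
bounds are integrals of the reciprocal of a discrete local time, and we find the asymptotics
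of their means. These are governed by paths that nearly split, at some level, into a lower and
an upper part. Exact splits (points of increase) do not occur for Brownian
motion~\cite{DvErKa} and are rare for random walks~\cite{Pe}. To pass from rank statistics to
all estimators we use Ramsey's theorem, an idea taken from~\cite{MoSnMa}.

Section~\ref{Sec2} describes the setting and states the main theorem. Section~\ref{Sec3}
applies it to the estimation of $\alpha$. All proofs are collected in Section~\ref{Sec4}.

\section{The model and the recovery of the hidden process}
\label{Sec2}

We take the observation interval to be $[0,1]$. The data are $h(X_{j/n})$, $j=0,\ldots,n$, and
an estimator $T$ is any Borel function of them. Their vector of ranks $R$ does not depend on
$h$. The transformation ranges over a class $\mathcal H$ subject to the following condition.

\smallskip
{\bf [H]}~{\em The class $\mathcal H$ consists of strictly increasing continuous functions. For
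some fixed $b_\pm>0$, it contains all such functions that equal $\pm\exp\{b_\pm x^2\}$ in a
neighbourhood of $\pm\infty$.}
\smallskip

Thus one may assume that $h$ has the tails proposed in~\cite{BoDe}, with known $b_\pm$.

Write $\Pb_\alpha$ for the law of the stationary solution of~\eqref{ou}. Under $\Pb_0$, let $X$
be a Wiener process with a standard normal initial value. For $\alpha>0$ and $\omega\in C[0,1]$
put $m_\alpha:=\alpha^2\Leb+\alpha(\delta_0+\delta_1)$ and
\begin{equation}\label{q}
q_\alpha(\omega):=\min_c\int(\omega_t-c)^2m_\alpha(dt)
=\iint\frac{(\omega_s-\omega_t)^2}{2\alpha(2+\alpha)}\,m_\alpha(ds)m_\alpha(dt),
\end{equation}
with $q_0:=0$. Applying Girsanov's formula and integrating out $X_0$, one finds that the law of
$X-X_0$ has the bounded density
\begin{equation}\label{G}
G_\alpha(\omega):=(1+\alpha/2)^{-1/2}\exp\{(\alpha-q_\alpha(\omega))/2\}
\end{equation}
with respect to the Wiener measure.

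The ranks are unchanged when a constant is added to $X$, so we consider functionals with the
same invariance. Below, $\|\omega\|$ is the uniform norm.

\smallskip
{\bf [S]}~{\em The functional $f:C[0,1]\to\R$ satisfies $f(\omega+c)=f(\omega)$ for $c\in\R$, is
twice continuously Fr\'echet differentiable, and the norm of $f''(\omega)$ is bounded by a
polynomial in $\|\omega\|$.}
\smallskip

The derivative $f'(\omega)$ is a signed measure on $[0,1]$, and we set
\[
\D f(\omega):=f'(\omega)\{t:\omega_t>0\}.
\]
This is the rate at which $f$ changes when the positive part of the path is lifted.

Next take independent objects: $\theta$ with the arcsine law on $(0,1)$, two standard Brownian
meanders $V_1,V_2$, and two symmetric signs $\epsilon_1,\epsilon_2$. Define
\[
\zeta_t:=\begin{cases}
\epsilon_1\sqrt{\theta}\,V_1\bigl((\theta-t)/\theta\bigr),&0\le t\le\theta,\\
\epsilon_2\sqrt{1-\theta}\,V_2\bigl((t-\theta)/(1-\theta)\bigr),&\theta\le t\le1 .
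\end{cases}
\]
The path $\zeta$ has a single zero, at which it changes sign with probability $1/2$. Put
\[
\Gamma_\alpha(f):=\tfrac12\,\E\bigl[G_\alpha(\zeta)(\D f(\zeta))^2\bigr].
\]

\begin{thm}\label{T1}
Let $\alpha\ge0$ be fixed and let {\bf [H]} and {\bf [S]} hold.

\smallskip
{\rm (i)} As $n\to\infty$,
\[
\inf_T\sup_{h\in\mathcal H}\E_\alpha(T-f(X))^2=\E_\alpha\Var_\alpha(f(X)\mid R)
=\bigl(\Gamma_\alpha(f)+o(1)\bigr)\frac{\ln n}{n}.
\]

{\rm (ii)} The rank statistic $\hat f_n:=\E_0(f(X)\mid R)$, which involves neither $h$ nor
$\alpha$, satisfies
\[
\E_\alpha(\hat f_n-f(X))^2=\bigl(\Gamma_\alpha(f)+o(1)\bigr)\frac{\ln n}{n}.
\]
The left-hand side is $O(n^{-1}\ln n)$ uniformly over bounded sets of $\alpha$.

\smallskip
{\rm (iii)} For $f(X)=X_1-X_0$, the sequence $\sqrt n(\hat f_n-f(X))$ is tight under
$\Pb_\alpha$.
\end{thm}

For an increment $f(\omega)=\omega_t-\omega_s$, $s<t$, the variable $|\D f(\zeta)|$ is a.s.\ the
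indicator of $\{s<\theta<t,\ \epsilon_1\ne\epsilon_2\}$. Hence $\Gamma_\alpha(f)>0$ for all
$\alpha$, and
\[
\Gamma_0(f)=\frac{\arcsin\sqrt t-\arcsin\sqrt s}{2\pi}.
\]
In particular, a random walk $S_0=0,S_1,\ldots,S_n$ with standard normal steps satisfies
\[
\E\Var(S_n\mid\text{the ranks of }S_0,\ldots,S_n)\sim\tfrac14\ln n .
\]
By part~(iii), the error in recovering $S_n$ is nevertheless bounded in probability. So the
logarithm is due to rare paths.

\begin{rema}{\rm
For rank statistics the lower bound holds for every $h$. For other estimators the unfavourable
$h$ depends on $n$ and $T$, so the theorem does not limit what can be done within a parametric
family of transformations. Nor does it cover procedures that use known quantiles of the
stationary law, such as the band crossing estimator of~\cite{BoDe}.}
\end{rema}

\section{Consequences for model fitting}
\label{Sec3}

\subsection{The information in the ranks}

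Let $I_n(\alpha)$ be the Fisher information on $\alpha$ in $R$. By~\eqref{G}, the score of the
path $X-X_0$ equals a constant minus $f_\alpha(X)$, where
$f_\alpha:=\frac12\,\partial q_\alpha/\partial\alpha$.

\begin{thm}\label{T2}
For fixed $\alpha>0$, the Fisher information in the path $X-X_0$ is
\[
J(\alpha)=\frac1{\alpha^2}\left(\frac{1+\alpha}{2}-\frac{1+4\alpha+e^{-\alpha}}{2+\alpha}
+\frac{2(1+\alpha)^2}{(2+\alpha)^2}\right).
\]
One has $I_n(\alpha)\le J(\alpha)$ for all $n$, and
\[
I_n(\alpha)=J(\alpha)-\bigl(\Gamma_\alpha(f_\alpha)+o(1)\bigr)\frac{\ln n}{n},
\qquad \Gamma_\alpha(f_\alpha)>0 .
\]
\end{thm}

A block of 100 days in~\cite{BoDe} corresponds to $\alpha\approx3.5$, where
$\alpha^2J(\alpha)\approx0.86$. A locally unbiased rank estimator based on one such block
therefore has standard deviation greater than $\alpha$, however often the process is sampled.

\subsection{A bound for arbitrary estimators}

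No estimator of $\alpha$ is consistent on a fixed interval, so we compare estimators by their
average risk. Let $\pi$ be a probability law with compact support in $(0,\infty)$. For an
observer of $X-X_0$, the Bayes estimator is
\[
f_\pi(\omega):=\int aG_a(\omega)\,\pi(da)\Big/\int G_a(\omega)\,\pi(da).
\]
Denote its Bayes risk by $r_\pi$.

\begin{thm}\label{T3}
If {\bf [H]} holds and $\pi$ is not a point mass, then
\[
\inf_T\sup_{h\in\mathcal H}\int\E_\alpha(T-\alpha)^2\,\pi(d\alpha)
=r_\pi+(c_\pi+o(1))\frac{\ln n}{n},
\]
where $c_\pi:=\int\Gamma_\alpha(f_\pi)\,\pi(d\alpha)>0$. The risk of the rank estimator
$\E_0(f_\pi(X)\mid R)$ has the same expansion.
\end{thm}

By contrast, an observer of the untransformed increments $X_{j/n}-X_0$ can achieve the risk
$r_\pi+O(n^{-1})$; see~\eqref{disc} below.

\section{Proofs}
\label{Sec4}

We first prove four lemmas on the Gaussian random walk and one on the reduction to ranks. An
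event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability
$O(n^{-k})$ for every $k$. A random variable is {\em tame} if each of its absolute moments is
bounded in $n$. Constants $C$ and exponents $p$ may change from line to line.

Let $B$ be a standard Wiener process on $[0,n]$. Put $S_j:=B_j$, and let $I_j$ be the open
interval with end points $S_{j-1}$ and $S_j$. The points $S_0,\ldots,S_n$ cut their range into
$n$ open intervals, called {\em gaps}. For a level $x$ put
\[
N(x):=\#\{j:x\in I_j\},\qquad \Lambda(x):=\sum_{j:\,x\in I_j}|I_j|,\qquad
\omega^x_t:=\frac{B_{nt}-x}{\sqrt n},
\]
and let $L(x)$ be the occupation density of $B$ at $x$. Both $N$ and $\Lambda$ are constant on
gaps, and the value of $N$ on each gap is determined by the ranks $R$ of the $S_j$. Integrals
involving $1/\Lambda$ are taken over $\{\Lambda>0\}$. Set
\[
Z:=\int\frac{dx}{\Lambda(x)}\le\sum_j\int_{I_j}\frac{dx}{|I_j|}=n,\qquad
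\rho:=1+\frac{\osc B}{\sqrt n},
\]
where $\osc=\max-\min$. The variable $\rho$ is tame.

The OU sample is a perturbation of this walk. For $\alpha>0$ put $r:=e^{-\alpha/n}$ and
$\gamma^2:=(\alpha/n)/\sinh(\alpha/n)$. The vector $z_j:=\gamma X_{j/n}$ has density
proportional to
\[
\exp\Bigl\{-\frac n2\sum_{j=1}^n(z_j-z_{j-1})^2-\frac12\sum_{j=0}^n\mu_jz_j^2\Bigr\},
\]
where $\mu_j:=n(1-r)^2/r+n(1-r)\ind(j\in\{0,n\})$. Integrating out $z_0$, we see that
$\{\sqrt n(z_j-z_0)\}$ has the law of $\{S_j\}$ tilted by $e^{-K/2}$, where
\[
K:=\sum_{j<k}c_{jk}(S_j-S_k)^2,\qquad c_{jk}:=\frac{\mu_j\mu_k}{n\sum_i\mu_i}\ge0,\qquad
\sum_{j<k}c_{jk}\le\frac Cn .
\]
For $\alpha=0$ take $\gamma=1$ and $K=0$.

For $0\le t\le1$, let $\Pb^t$ be the law of $B$ tilted by $e^{-tK/2}$, so that $\Pb^0=\Pb$.
Since $\E K\le C$, Jensen's inequality gives
\begin{equation}\label{dens}
d\Pb^t/d\Pb^s\le C,\qquad 0\le s\le t\le1,
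\end{equation}
uniformly for bounded $\alpha$. The measures $\sum\mu_j\delta_{j/n}$ converge weakly to
$m_\alpha$. Hence $G_{\alpha,n}:=d\Pb^1/d\Pb$, viewed as a shift-invariant functional of
$\omega^x$, converges to $G_\alpha$ uniformly on compact subsets of $C[0,1]$.

\begin{lem}\label{L1}
Let $F(S_0,\ldots,S_n)$ be a shift-invariant $C^1$ function with polynomially bounded gradient.
Put $D(x):=\sum_{j:\,S_j>x}\partial_jF$ and $u:=D/\Lambda$. Then, for $0\le t\le1$,
\begin{align}
\Var^t(F\mid R)&\le\E^t\Bigl[\frac12\int\frac{D^2}{\Lambda}
+\frac14\sum_j\iint_{I_j^2}(u(x)-u(y))^2dx\,dy\Bigm|R\Bigr]\label{up}\\
&\le\E^t\Bigl[\int\frac{D^2}{\Lambda}\Bigm|R\Bigr].\label{crude}
\end{align}
If $g$ vanishes outside the gaps and takes on each gap a constant value determined by $R$, then
\begin{equation}\label{low}
\Var^t(F\mid R)\ge\E^t\Bigl[\int\Bigl(gD-\frac12g^2\Lambda\Bigr)
-\frac{C\rho}{\sqrt n}\int g^2\Bigm|R\Bigr].
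\end{equation}
\end{lem}

\begin{proof}
Fix $R$. The gap lengths $e^{\lambda_1},\ldots,e^{\lambda_n}$ are linear coordinates on the
corresponding cone. Therefore $\lambda\in\R^n$ has conditional density proportional to $e^{-U}$,
where
\[
U=\frac12\sum_j|I_j|^2+\frac t2K-\sum_i\lambda_i .
\]
Identify a direction $g\in\R^n$ with the function equal to $g_i$ on the $i$th gap. Moving
$\lambda$ to $\lambda+sg$ changes the length of an interval $I$ between two sample points to
$\int_Ie^{sg}$. So the derivative of $F$ in the direction $g$ is $\int gD$. The second derivative
of $|I|^2/2$ is
\[
|I|\int_Ig^2+\Bigl(\int_Ig\Bigr)^2\le2|I|\int_Ig^2 .
\]

Use the scalar product $\langle g,\tilde g\rangle:=\int g\tilde g\Lambda$, and define a
self-adjoint operator $P$ by $\langle g,Pg\rangle:=\sum_j(\int_{I_j}g)^2$. Then $0\le P\le1$.
Since $\sum c_{jk}|S_j-S_k|\le C\rho/\sqrt n$, we get
\begin{equation}\label{hess}
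\langle g,(1+P)g\rangle\le\partial_g^2U\le2\langle g,g\rangle+\frac{C\rho}{\sqrt n}\int g^2 .
\end{equation}

The Brascamp--Lieb inequality (Theorem~4.1 in~\cite{BrLi}) states that, for a density
proportional to $e^{-U}$ with positive definite Hessian $U''$, the variance of $F$ is at most
the mean of
\[
\nabla F^\top(U'')^{-1}\nabla F=\sup_g\,(2\partial_gF-\partial^2_gU).
\]
Here $\partial_gF=\langle g,u\rangle$, and $1/(1+s)\le1-s/2$ on $[0,1]$. So the supremum is at
most
\[
\langle u,(1+P)^{-1}u\rangle\le\tfrac12\langle u,u\rangle+\tfrac12\langle u,(1-P)u\rangle
\le\langle u,u\rangle .
\]
As $\langle u,(1-P)u\rangle=\frac12\sum_j\iint_{I_j^2}(u(x)-u(y))^2dx\,dy$, this proves
\eqref{up} and~\eqref{crude}.

For fixed $g$ we integrate by parts in $\lambda$. There are no boundary terms, since the density
decays exponentially as $\lambda_i\to-\infty$ and superexponentially as $\lambda_i\to\infty$.
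Conditionally on $R$, the variable $\partial_gU$ has mean zero, variance
$\E^t(\partial_g^2U\mid R)$, and covariance $\E^t(\partial_gF\mid R)$ with $F$. Now \eqref{low}
follows from $\Var^t(F-\frac12\partial_gU\mid R)\ge0$ and~\eqref{hess}.
\end{proof}

\begin{lem}\label{L2}
For $p\ge0$ and $0<\ep\le1/2$,
\begin{equation}\label{thin}
\E\Bigl[\rho^p\int_{\Lambda\le n^\ep}\frac{dx}{\Lambda(x)}\Bigr]\le C_p\,\ep\ln n+C_{p,\ep}.
\end{equation}
Moreover, $\E\rho^pZ=O(\ln n)$, and $\E\,\xi^2Z^2=O(n^{4/5})$ for any tame $\xi$.
\end{lem}

\begin{proof}
As $Z\le n$, and $\osc B\le\osc S+\sqrt n$ w.o.p., we may replace $B$ by $S$ in the definition
of $\rho$. Fix $x\ne0$. The sequence
\[
M_k:=\sum_{j\le k}\sign(S_{j-1}-x)(S_j-S_{j-1})
\]
is again a standard Gaussian walk, so its law does not depend on $x$. We have
\[
|S_k-x|=|x|+M_k+A_k,\qquad
A_k:=2\sum_{j\le k:\,x\in I_j}|S_j-x|\in[0,2\Lambda(x)].
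\]
Suppose that $\Lambda(x)>0$, and let $j$ be the first index with $x\in I_j$. Then
\begin{equation}\label{levy}
M_j<-|x|<M_{j-1},\qquad M_{j-1}-M_j\le\Lambda(x),\qquad -|x|\le\min M+2\Lambda(x).
\end{equation}
Also $\max_k|S_k-x|\le\osc M+2\Lambda(x)$.

Thus $0<\Lambda(x)\le v$ forces $-|x|\in(\min M,\min M+2v]$. Taking expectations and then
integrating in $x$, we obtain
\[
\E\bigl[\rho^p\Leb\{0<\Lambda\le v\}\bigr]\le C_pv,\qquad 0<v\le\sqrt n .
\]
Summation over dyadic $v$ shows that the levels with $n^{-\ep}<\Lambda\le n^\ep$ contribute at
most $C_p(1+\ep\ln n)$ to~\eqref{thin}.

For the levels with $\Lambda\le n^{-\ep}$ use $1/\Lambda(x)\le1/(M_{j-1}-M_j)$. By~\eqref{levy},
\[
\E\int_{\Lambda\le n^{-\ep}}\frac{dx}{\Lambda(x)}
\le2\sum_{j=1}^n\Pb\bigl(|M_j-M_{j-1}|\le n^{-\ep},\ M_j\le\min M+2\bigr).
\]
The event in the $j$th term implies that $M_i\ge M_{j-1}-3$ for $i<j$ and $M_i\ge M_j-2$ for
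$i\ge j$. By independence and the classical bound
$\Pb(\min_{i\le k}M_i\ge-3)\le C(k+1)^{-1/2}$, the sum is at most
\[
Cn^{-\ep}\sum_{j=1}^nj^{-1/2}(n-j+1)^{-1/2}\le Cn^{-\ep}.
\]
Since $\rho^p\le n^\ep$ w.o.p., this proves~\eqref{thin}.

The levels with $\Lambda>\sqrt n$ contribute at most $\rho$ to $Z$, so
$\E\rho^pZ=O(\ln n)$. Finally, splitting the integral at $\Lambda=n^{-1/4}$ gives
\[
Z\le\rho n^{3/4}+\#\{j:|I_j|\le n^{-1/4}\}.
\]
Hence $\xi^2Z\le n^{0.79}$ w.o.p., and $\E\,\xi^2Z^2\le n^{0.79}\E Z+o(1)$.
\end{proof}

The approximation of local time by sums such as $N$ and $\Lambda$ is classical (see
e.g.~\cite{Ja}). We need a version with small {\em relative} error when the local time is far
below its usual size $\sqrt n$.

Fix $\ep\in(0,1/4)$ and put $w:=n^{\ep/10}$. Call a level $x$ {\em regular} if $B$ oscillates by
at most $w$ on each interval $[j-1,j]$ and
\[
|\Lambda(y)-L(x)|+|\sqrt{\pi/2}\,N(y)-L(x)|\le L(x)/w
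\]
for all $y\in[x-w,x+w]$ other than sample points. Call $x$ {\em exceptional} if it is not
regular and $\max\{\Lambda(x),N(x),L(x)\}>n^\ep$.

\begin{lem}\label{L3}
For any tame $\xi$ and any $k$, one has
$\E[|\xi|\Leb\{\text{exceptional levels}\}]=O(n^{-k})$. W.o.p., every gap contains a level that
is not exceptional.
\end{lem}

\begin{proof}
The condition on the oscillations holds w.o.p. Fix $x$ and $y$ with $|y-x|\le2w$; all bounds
below are uniform in them. Let $\sigma$ be the time spent by $B$ in $[x-4w,x+4w]$.

Given the past, with $S_{j-1}-y=z$, the contributions of the $j$th step to $\Lambda(y)$,
$\sqrt{\pi/2}\,N(y)$ and $L(y)$ have the means
\[
\phi(z),\qquad\sqrt{\pi/2}\,\Phi(-|z|),\qquad\int_0^1s^{-1/2}\phi(z/\sqrt s)\,ds,
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. These three
functions are even and continuous, have Gaussian tails, and integrate to one.

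Let $a_j$ be the difference of two of the contributions, and let $\psi(z)$ be its conditional
mean. The Fourier transform $\hat\psi$ is even, has bounded derivatives of all orders, and
vanishes at zero. So $\hat\psi(v)/(e^{v^2/2}-1)$ is the transform of a Schwartz function
$\psi_1$. The function $H:=\psi+\psi_1$ decreases rapidly and solves $H-H*\phi=\psi$. Therefore
\[
a_j+H(S_j-y)-H(S_{j-1}-y)
\]
are martingale differences. Their conditional absolute moments of order $p\ge2$ are at most
$C_p(\ind(|z|\le w)+1/n)$.

Stop this martingale just before the $(\nu+1)$th step that starts within distance $w$ of $y$.
By the Burkholder--Rosenthal inequality~\cite{Bu}, the stopped value has $L^p$ norm at most
$C_p(1+\nu)^{1/2}$. W.o.p.\ the total number of such steps is at most $\sigma$. Markov's
inequality and a union bound over $\nu\le n$ now give, w.o.p.,
\begin{equation}\label{a1}
|\Lambda(y)-L(y)|+|\sqrt{\pi/2}\,N(y)-L(y)|\le Cw(1+\sigma)^{1/2}.
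\end{equation}

By Tanaka's formula, $L(y)-L(x)$ is $O(w)$ plus a stochastic integral with quadratic variation
at most $4\sigma$. Integrating that formula over the levels in $[x-4w,x+4w]$ shows that
$\sigma-8wL(x)$ is $O(w^2)$ plus a stochastic integral with quadratic variation at most
$64w^2\sigma$. Represent these integrals as time-changed Wiener processes and recall that
$\sigma\le n$. We obtain, w.o.p.,
\[
|L(y)-L(x)|\le Cw(1+\sigma)^{1/2},\qquad|\sigma-8wL(x)|\le Cw^2(1+\sigma)^{1/2}.
\]
The second bound implies $1+\sigma\le Cw^4(1+L(x))$. Together with~\eqref{a1} this gives,
w.o.p.,
\begin{equation}\label{a2}
|\Lambda(y)-L(x)|+|\sqrt{\pi/2}\,N(y)-L(x)|\le Cw^3(1+L(x))^{1/2}.
\end{equation}

For any $k$, all gaps are longer than $n^{-k}$ with probability $1-O(n^{2-k})$. By Fubini's
theorem, w.o.p.\ the set of $y\in[x-2w,x+2w]$ violating~\eqref{a2} has measure less than
$n^{-k}$. The functions $\Lambda$ and $N$ are constant on each gap and vanish outside the range
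of $S$. Hence w.o.p.\ \eqref{a2} holds simultaneously for all $y\in[x-w,x+w]$ other than sample
points.

If, in addition, one of $\Lambda(x),N(x),L(x)$ exceeds $n^\ep=w^{10}$, then $L(x)\ge w^{10}/2$
and $x$ is regular, for large $n$. So a given $x\ne0$ is w.o.p.\ not exceptional. Integrate over
$|x|\le n$, and note that $B$ reaches a level $|x|>n$ with probability at most $2e^{-x^2/(2n)}$.
This proves the first claim for $\xi=1$. The exceptional set has measure at most $\rho\sqrt n$,
so the Cauchy--Schwarz inequality gives the general case. The second claim follows from the
first and the lower bound on the gap lengths.
\end{proof}

Introduce a finite measure on the pairs $(B,x)$ by
\[
\Q_n[\,\cdot\,]:=\frac1{\ln n}\,\E\int(\,\cdot\,)\,\frac{dx}{\Lambda(x)} .
\]
By Lemma~\ref{L2}, $\Q_n[\rho^p]$ is bounded for every $p$. Also $\|\omega^x\|\le\rho$ whenever
$x$ is in the range of $B$.

\begin{lem}\label{L4}
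Let $\Psi$ be a Borel functional on $C[0,1]$ of polynomial growth that is a.s.\ continuous at
$\zeta$. Then $\Q_n[\Psi(\omega^x)]\to\E\Psi(\zeta)$.
\end{lem}

\begin{proof}
We may assume that $\Psi\ge0$. Let $\W$ be the Wiener measure on $C[0,1]$ with Lebesgue initial
distribution, and let $\ell$ be the local time at zero. By scaling,
\[
\E\int_{L>\delta\sqrt n}\Psi(\omega^x)\frac{dx}{L(x)}=\W[\Psi/\ell;\ \ell>\delta]=:A(\delta).
\]

We use the decomposition of the path at its first zero $s$ and last zero $s+v$. It follows from
the strong Markov property, the last exit decomposition (see Chapter~XII of~\cite{ReYo}) and the
invariance of $\W$ under time reversal. The pair $(s,v)$ has density
\[
\sqrt{\frac2{\pi s}}\cdot\frac1{\pi\sqrt{v(1-s-v)}} .
\]
Given $(s,v)$, the three pieces of the path are independent: a reversed meander, a Brownian
bridge and a meander, the two meanders having independent symmetric signs. So $v$ has density
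$\sqrt{2/(\pi v)}$ on $(0,1)$, and, given $v$, the ratio $s/(1-v)$ has the arcsine law. Further,
$\ell=\sqrt v\,\ell_1$, where the local time $\ell_1$ of the standard bridge has density
$ye^{-y^2/2}$, $y>0$.

Build this path, denoted by $\zeta^v$, from the ingredients of $\zeta$ and one independent
bridge, taking $s=(1-v)\theta$. Then $\zeta^v\to\zeta$ uniformly as $v\to0$, and
\[
A(\delta)=\sqrt{\frac2\pi}\;\E\Bigl[\frac1{\ell_1}
\int_{\min\{1,\,\delta^2/\ell_1^2\}}^1\Psi(\zeta^v)\frac{dv}v\Bigr].
\]
The inner integral divided by $\ln\delta^{-2}$ tends a.s.\ to $\Psi(\zeta)$ as $\delta\to0$.
Dominated convergence applies, since $\sup_v\|\zeta^v\|$ and $\ell_1$ have all moments and
$\E\ell_1^{-3/2}<\infty$. As $\E\ell_1^{-1}=\sqrt{\pi/2}$, we get
\[
A(\delta)/\ln\delta^{-2}\to\E\Psi(\zeta).
\]

By Lemma~\ref{L3}, the quantity $\Q_n[\Psi(\omega^x);\Lambda>n^\ep]\ln n$ lies between
$A(2n^{\ep-1/2})$ and $A(n^{\ep-1/2}/2)$, up to factors $1+o(1)$ and terms $o(1)$. Hence
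\[
\Q_n[\Psi(\omega^x);\Lambda>n^\ep]\to(1-2\ep)\E\Psi(\zeta).
\]
It remains to use~\eqref{thin} and let $\ep\to0$.
\end{proof}

\begin{lem}\label{L5}
Let {\bf [H]} hold. Suppose that the vector $\mathbf X=(X_{j/n})_{j\le n}$ has a density, and
that $\vartheta$ is a square integrable variable on the same probability space. Then
\[
\inf_T\sup_{h\in\mathcal H}\E(T-\vartheta)^2=\E\Var(\vartheta\mid R).
\]
\end{lem}

\begin{proof}
The choice $T=\E(\vartheta\mid R)$ gives one inequality. For the other, note that projecting
both $T$ and $\vartheta$ onto a large interval does not increase the risk, and changes the
right-hand side arbitrarily little. So we may assume that both are bounded.

Let $p_0$ be the density of $\mathbf X$ and put $p_1(x):=\E(\vartheta\mid\mathbf X=x)p_0(x)$.
With $h$ applied to each coordinate, the risk equals
\[
\E\vartheta^2+\int\bigl[T(h(x))^2p_0(x)-2T(h(x))p_1(x)\bigr]dx .
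\]
Given $\eta>0$, divide a large interval into $m$ equal cells. They can be chosen so that $p_0$
and $p_1$ are within $\eta$ in $L^1$ of functions $\tilde p_0\ge0$ and $\tilde p_1$ that are
constant on each product of $n+1$ distinct cells and vanish elsewhere.

Colour each set of $n+1$ positive even integers as follows. For each of its orderings
$(k_0,\ldots,k_n)$, record the average of $T$ over $\prod_j[k_j,k_j+1]$, rounded to a multiple
of $\eta$. There are finitely many colours. By Ramsey's theorem, there are even integers
$l_1<\cdots<l_m$ all of whose subsets of size $n+1$ have the same colour.

Let $h$ be the increasing affine map of the $i$th cell onto $[l_i,l_i+1)$, $i\le m$. On each
product of distinct cells, the average of $T(h(x))$ is then within $\eta$ of a number $T'$ that
depends only on the ranks. Replace $p_i$ by $\tilde p_i$, apply Jensen's inequality on each
product, and change back to $p_i$. The risk is seen to be at least
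\[
\E(T'(R)-\vartheta)^2-C\eta\ge\E\Var(\vartheta\mid R)-C\eta .
\]
Finally, make $h$ continuous by altering it in small neighbourhoods of the end points of the
cells, and extend it to $\R$ with the tails required in {\bf [H]}. This changes the bound
arbitrarily little.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) The first equality is Lemma~\ref{L5}. We prove the second in four steps.

\smallskip
{\em Discretisation.} Let $\bar X$ be the linear interpolation of the $X_{j/n}$. Under $\Pb_0$,
the process $X-\bar X$ is independent of $\bar X$ and has variance at most $1/(4n)$ at each
point. Moreover, $\sqrt{n/\ln n}\,\|X-\bar X\|$ is tame. Taylor's formula at $\bar X$ and the
boundedness of $G_\alpha$ therefore give
\begin{equation}\label{disc}
\E_\alpha(f(X)-f(\bar X))^2=O(n^{-1}).
\end{equation}
As $\gamma=1+O(n^{-2})$, the same holds with $\gamma\bar X$ in place of $\bar X$.

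Let $\bar\omega$ be the linear interpolation of the values $S_j/\sqrt n$ at the points $j/n$,
and put $F:=\sqrt nf(\bar\omega)$. By the triangle inequality in $L^2$, it suffices to prove
that
\begin{equation}\label{goal}
\E^1\Var^1(F\mid R)/\ln n\to\Gamma_\alpha(f).
\end{equation}
For this $F$ we have $D(x)=\int\chi_x\,df'(\bar\omega)$, where $\chi_x$ is the linear
interpolation of the values $\ind(S_j>x)$. In particular, $|D|\le C\rho^p$.

\smallskip
{\em The main term.} Fix $\ep\in(0,1/4)$, and let $\mathcal G$ be the set of regular levels with
$\Lambda>n^{2\ep}$. By Lemmas~\ref{L2} and~\ref{L3},
\begin{equation}\label{bad}
\limsup_{n\to\infty}\Q_n[\rho^p;\mathcal G^c]\le C_p\,\ep .
\end{equation}
Put $\Delta(x):=\sup_{|y-x|\le w}|D(y)-\D f(\omega^x)|$. If $x$ is regular and $|y-x|\le w$, then
$\chi_y(t)=\ind(\omega^x_t>0)$ whenever $|\omega^x_t|>2w/\sqrt n$. Also, $\bar\omega$ is within
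$w/\sqrt n$ of a shift of $\omega^x$. So, for fixed $\eta>0$ and large $n$, we have
$\Delta(x)\le e_\eta(\omega^x)$ on $\mathcal G$, where
\[
e_\eta(\omega):=C\eta(1+\|\omega\|)^p+\int(2-|\omega_t|/\eta)^+\,|f'(\omega)|(dt).
\]
This functional is continuous and of polynomial growth.

The map $f'$ is continuous in total variation and $C[0,1]$ is separable. Hence the atoms of all
the measures $f'(\omega)$ lie in one countable set, which a.s.\ does not contain $\theta$. It
follows that, almost surely, $\D f$ is continuous at $\zeta$ and $e_\eta(\zeta)\to0$ as
$\eta\to0$. Applying Lemma~\ref{L4} to $e_\eta^2$ and letting $\eta\to0$, we get
\begin{equation}\label{Delta}
\Q_n[\Delta^2;\mathcal G]\to0 .
\end{equation}
Since $\ep$ is arbitrary, \eqref{bad} and~\eqref{Delta} give
$\Q_n[(D(x)-\D f(\omega^x))^2]\to0$.

By Lemma~\ref{L4}, the distributions of $\omega^x$ under $\Q_n$ converge weakly, and so they are
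tight. We may thus replace $G_{\alpha,n}$ by $G_\alpha$ and conclude that
\begin{equation}\label{main}
\tfrac12\Q_n[G_{\alpha,n}D^2]\to\Gamma_\alpha(f).
\end{equation}

{\em The upper bound.} By~\eqref{up}, \eqref{dens} and~\eqref{main}, we need only show that the
sum of the double integrals in~\eqref{up} has mean $o(\ln n)$. By symmetry we may restrict them
to $|u(y)|\le|u(x)|$, at the cost of a factor~2. The mean of the sum, divided by $\ln n$, is
then at most
\[
2\,\Q_n\Bigl[\min\Bigl\{4D(x)^2,\ \sup_y\Bigl(D(x)-D(y)\frac{\Lambda(x)}{\Lambda(y)}\Bigr)^2
\Bigr\}\Bigr].
\]
Here $y$ ranges over the intervals $I_j$ containing $x$, with the sample points removed. On
$\mathcal G$ the supremum is at most $C(\Delta(x)+\rho^p/w)^2$. By~\eqref{bad}
and~\eqref{Delta}, the upper limit of the displayed expression is at most $C\ep$. So it is zero.

\smallskip
{\em The lower bound.} We would like to take $g=D/\Lambda$ in~\eqref{low}, but must replace it
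by a function of the ranks. Put
\[
\hat\omega:=\E(\bar\omega\mid R),\qquad\hat D(x):=\int\chi_x\,df'(\hat\omega),\qquad
g:=\frac{\hat D\,\ind(N>n^\ep)}{\sqrt{\pi/2}\,N}.
\]
This $g$ is admissible in~\eqref{low}, and $\sup|\hat D|$ is tame.

By~\eqref{crude} and Lemma~\ref{L2},
$\E(\hat\omega_t-\bar\omega_t)^2\le\E Z/n\le Cn^{-1}\ln n$ for each $t$. Divide $[0,1]$ into
$\lceil n^{1/10}\rceil$ equal parts. The largest oscillation of $\bar\omega$ on these parts is
$O(n^{-1/30})$ in every $L^p$, and by Jensen's inequality the same is true of $\hat\omega$.
Chebyshev's inequality at the division points gives, for fixed $\eta\in(0,1)$,
\[
\Pb(\|\hat\omega-\bar\omega\|>\eta)=O(n^{-9/10}\ln n).
\]
By the Cauchy--Schwarz inequality and the last claim of Lemma~\ref{L2}, this event contributes
$O(n^{2/5-9/20})$ to $\Q_n[(\hat D-D)^2]$. Outside it, $|\hat D-D|\le C\eta\rho^p$. Hence
\begin{equation}\label{hat}
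\Q_n[(\hat D-D)^2]\to0 .
\end{equation}

The last term in~\eqref{low} has bounded mean, because
$\int g^2\le\rho\sqrt n\,\sup\hat D^2$. Therefore
\[
\frac{\E^1\Var^1(F\mid R)}{\ln n}\ge
\tfrac12\Q_n\bigl[G_{\alpha,n}\bigl(2Dg\Lambda-(g\Lambda)^2\bigr)\bigr]-o(1).
\]
Exceptional levels contribute $o(1)$ by Lemma~\ref{L3}, since $|gD|+g^2\Lambda$ is at most
$n^{3/2}$ times a tame variable. At all other levels $|g\Lambda|\le2|\hat D|$, and on
$\mathcal G$ one has $g\Lambda=(1+O(1/w))\hat D$. By~\eqref{bad}, \eqref{main} and~\eqref{hat},
the lower limit of the right-hand side is at least $\Gamma_\alpha(f)-C\ep$. This
proves~\eqref{goal}.

\smallskip
(ii) Differentiation gives
\[
\frac d{dt}\E^t(F\mid R)=-\tfrac12\Cov^t(F,K\mid R).
\]
For $K$ in place of $F$, the function $D$ of Lemma~\ref{L1} is bounded by $C\rho/\sqrt n$.
So~\eqref{crude} yields
\[
|\Cov^t(F,K\mid R)|\le Cn^{-1/2}\,\E^t(\rho^pZ\mid R).
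\]
Use~\eqref{dens} to pass from $\Pb^1$ to $\Pb^t$, then Jensen's inequality, and
then~\eqref{dens} again to pass to $\Pb$. By Lemma~\ref{L2},
\[
\E^1\bigl(\E^1(F\mid R)-\E^0(F\mid R)\bigr)^2\le Cn^{-1}\E\rho^{2p}Z^2=O(n^{-1/5}).
\]
By~\eqref{disc}, the function $\sqrt n\hat f_n-\E^0(F\mid R)$ of the ranks is bounded in
$L^2(\Pb_0)$, and hence in $L^2(\Pb_\alpha)$. The expansion now follows from~\eqref{disc}
and~\eqref{goal}. All these error bounds are uniform for bounded $\alpha$, and so is the bound
$\E^1\Var^1(F\mid R)\le C\E\rho^pZ=O(\ln n)$.

\smallskip
(iii) As $G_\alpha$ is bounded, we may take $\alpha=0$. Here $F=S_n-S_0$, and $|D|$ is the
indicator of the interval $I$ between $S_0$ and $S_n$. Let $E_\eta$ be the event that
$N\ge\eta\sqrt n$ on all the gaps in $I$. It is determined by $R$.

By the second claim of Lemma~\ref{L3}, on $E_\eta$ we have w.o.p.\ $\Lambda\ge\eta\sqrt n$ on
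those gaps. So~\eqref{crude} and $Z\le n$ give
\[
\E\bigl[(F-\E(F\mid R))^2;E_\eta\bigr]\le\frac{\E|S_n|}{\eta\sqrt n}+o(1)\le\frac1\eta+o(1).
\]
By the same claim, $\min_IL\ge2\eta\sqrt n$ implies $E_\eta$ w.o.p. By scaling, the probability
of the former event does not depend on $n$. It tends to one as $\eta\to0$. Indeed, $L$ is
continuous and, by the Ray--Knight theorems, strictly positive in the interior of the range of
$B$, which a.s.\ contains $B_0$ and $B_n$. Tightness follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The score of $R$ is the conditional mean of the score of $X-X_0$. This gives the usual missing
information identity (cf.~\cite{HoBa} for rank likelihoods):
\[
I_n(\alpha)=\Var_\alpha f_\alpha(X)-\E_\alpha\Var_\alpha(f_\alpha(X)\mid R).
\]
The quadratic form $f_\alpha$ satisfies {\bf [S]}, so Theorem~\ref{T1} gives the expansion, with
$J(\alpha)=\Var_\alpha f_\alpha(X)$.

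Let $c(X)$ be the minimiser in~\eqref{q}, and put $\dot m:=2\alpha\Leb+\delta_0+\delta_1$. Then
$f_\alpha(X)=\frac12\int(X_t-c(X))^2\dot m(dt)$. Since $\Cov(X_t,\int X\,dm_\alpha)=1$ for all
$t$, the Gaussian process $X-c(X)$ has covariance
$e^{-\alpha|t-s|}/(2\alpha)-1/(\alpha(2+\alpha))$. Hence
\[
J(\alpha)=\frac12\iint\Bigl(\frac{e^{-\alpha|t-s|}}{2\alpha}-\frac1{\alpha(2+\alpha)}\Bigr)^2
\dot m(ds)\,\dot m(dt).
\]
The double integrals of $e^{-2\alpha|t-s|}$, $e^{-\alpha|t-s|}$ and $1$ equal $4(1+\alpha)$,
$2(1+4\alpha+e^{-\alpha})$ and $4(1+\alpha)^2$, respectively. This gives the stated formula.

To prove positivity, observe from~\eqref{q} that
\begin{equation}\label{mono}
\tfrac12\D q_a(\omega)=\iint_{\omega_s>0\ge\omega_t}\frac{\omega_s-\omega_t}{a(2+a)}\,
m_a(ds)m_a(dt).
\end{equation}
As a function of $a$, this is a combination of $a^k/(2+a)$, $k=1,2,3$, with non-negative
coefficients. The last coefficient is positive if $\omega$ takes both signs. For such $\omega$
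the derivative of~\eqref{mono} in $a$, which is $\D f_a(\omega)$, is strictly positive. So
$\Gamma_\alpha(f_\alpha)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Differentiation under the integral sign shows that the norm of $f_\pi''(\omega)$ is at most
$C(1+\|\omega\|)^2$. So $f_\pi$ satisfies {\bf [S]}.

Regard $\alpha$ as random with law $\pi$. By Lemma~\ref{L5}, the left-hand side in the theorem
equals
\[
\E\Var(\alpha\mid R)=r_\pi+\E\Var(f_\pi(X)\mid R).
\]
Similarly, the risk of $\hat f_n:=\E_0(f_\pi(X)\mid R)$ is $r_\pi+\E(\hat f_n-f_\pi(X))^2$. We
have
\begin{align*}
\int\E_\alpha\Var_\alpha(f_\pi(X)\mid R)\,\pi(d\alpha)&\le\E\Var(f_\pi(X)\mid R)\\
&\le\int\E_\alpha(\hat f_n-f_\pi(X))^2\,\pi(d\alpha).
\end{align*}
By Theorem~\ref{T1} and dominated convergence, both integrals equal
$(c_\pi+o(1))n^{-1}\ln n$.

Finally, $-\D f_\pi(\omega)$ is the covariance of $a$ and the function~\eqref{mono} under the
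posterior law of $a$, which is not a point mass. When $\omega$ takes both signs, that function
is strictly increasing in $a$, so the covariance is positive. Hence $c_\pi>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BiZw} Bickel, P.J. and van Zwet, W.R. (1978). Asymptotic expansions for the power of
distributionfree tests in the two-sample problem. {\em Ann. Statist.} {\bf 6}, 937--1004.

\bibitem{BoDe} Borovkov, K. and Decrouez, G. (2011). Ornstein-Uhlenbeck type processes with
heavy distribution tails. arXiv:1102.5606.

\bibitem{BrLi} Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an
application to the diffusion equation. {\em J. Funct. Anal.} {\bf 22}, 366--389.

\bibitem{BuHaKr} Bu, R., Hadri, K. and Kristensen, D. (2021). Diffusion copulas: identification
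and estimation. {\em J. Econometrics} {\bf 221}, 616--643.

\bibitem{Bu} Burkholder, D.L. (1973). Distribution function inequalities for martingales.
{\em Ann. Probab.} {\bf 1}, 19--42.

\bibitem{ChFa} Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time
series models. {\em J. Econometrics} {\bf 130}, 307--335.

\bibitem{ChWuYi} Chen, X., Wu, W.B. and Yi, Y. (2009). Efficient estimation of copula-based
semiparametric Markov models. {\em Ann. Statist.} {\bf 37}, 4214--4253.

\bibitem{CoFrMa} Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture
for the Gaussian measure of dilates of symmetric convex sets and related problems.
{\em J. Funct. Anal.} {\bf 214}, 410--427.

\bibitem{DvErKa} Dvoretzky, A., Erd\H{o}s, P. and Kakutani, S. (1961). Nonincrease everywhere of
the Brownian motion process. {\em Proc. 4th Berkeley Symp.}, Vol.~II, 103--116.

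\bibitem{Fl} Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete
observations. {\em J. Appl. Probab.} {\bf 30}, 790--804.

\bibitem{HoBa} Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data.
arXiv:2607.25006.

\bibitem{HoNiWe} Hoff, P.D., Niu, X. and Wellner, J.A. (2014). Information bounds for Gaussian
copulas. {\em Bernoulli} {\bf 20}, 604--622.

\bibitem{Ho} Hoffmann, M. (2001). On estimating the diffusion coefficient: parametric versus
nonparametric. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 37}, 339--372.

\bibitem{Ja} Jacod, J. (1998). Rates of convergence to the local time of a diffusion.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 34}, 505--544.

\bibitem{JePe} Jensen, J.L. and Pedersen, J. (1999). Ornstein-Uhlenbeck type processes with
non-normal distribution. {\em J. Appl. Probab.} {\bf 36}, 389--402.

\bibitem{KlWe} Klaassen, C.A.J. and Wellner, J.A. (1997). Efficient estimation in the bivariate
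normal copula model: normal margins are least favourable. {\em Bernoulli} {\bf 3}, 55--77.

\bibitem{KoMi} Kolesnikov, A.V. and Milman, E. (2016). Riemannian metrics on convex sets with
applications to Poincar\'e and log-Sobolev inequalities. {\em Calc. Var. Partial Differential
Equations} {\bf 55}, Art.~77.

\bibitem{MoSnMa} Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to
decision tree complexity. {\em J. ACM} {\bf 32}, 938--949.

\bibitem{Pe} Peres, Y. (1996). Points of increase for random walks. {\em Israel J. Math.}
{\bf 95}, 341--347.

\bibitem{ReYo} Revuz, D. and Yor, M. (1999). {\em Continuous Martingales and Brownian Motion},
3rd edn. Springer, Berlin.

\end{thebibliography}

\end{document}
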